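\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A Short Convergence Proof for Split Federated Learning with Concatenated Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In Split Federated Learning (SFL) with concatenated activations, one server-side model is updated at every step, while the client-side models are averaged only periodically. Yang and Liu gave a non-convex convergence bound for this framework by estimating the two sides separately. We give a short, self-contained proof in which one quantity controls the server drift, the client drift, and the bias and second moment of the global update. The proof keeps their learning-rate range and removes both their inconsistency assumption and the error floor it causes. It also shows that the constant in their heterogeneity term depends on a parameter that is at most the ratio of server-side to client-side layers. A quadratic example proves that this dependence is necessary.
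\end{abstract}}
\maketitle

\section{Introduction}

Split Federated Learning (SFL) \cite{thapa} trains the first $N_c$ layers of a network on the clients and the remaining $N_s$ layers on a server. In the SCALA method of Yang and Liu \cite{scala}, the server concatenates the activations of the participating clients and takes one gradient step on the resulting minibatch of size $B$. The clients update their own layers, which are aggregated after every $I$ local iterations.

The main theorem of \cite{scala}, Theorem 1 there, bounds
\[
\cG_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2
\]
after $T$ global iterations. For $\gamma$-smooth losses, participation ratio $\rho$, and a learning rate $\eta=\Theta(1/\sqrt{TI})$ with $\eta\le\rho/(36\gamma I)$, it states that, with lower-order terms omitted,
\begin{equation}\label{eq:source}
\cG_T\le \mathcal O\Big(\frac{\Delta}{\sqrt{TI}}+\nu^2\Big)
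+\mathcal O\Big(\frac{N_s\sigma^2}{B\sqrt{TI}}\Big)
+\mathcal O\Big(\frac{N_c}{\rho\sqrt T}\Big(\frac{\sigma^2}{B\sqrt I}+\sqrt I\kappa^2\Big)\Big).
\end{equation}
Here $\Delta=F(w^0)-F^*$, and $\sigma^2$ and $\kappa^2$ are the largest layer-wise bounds on gradient variance and dissimilarity. The number $\nu^2$ is an assumed bound on the change in the server-side gradient caused by disagreement among client-side models.

The difficulty is that the two sides are coupled. Each client's trajectory depends on the server's, which depends on all selected clients. The proof in \cite{scala} uses a descent estimate for each side, a drift lemma for the server, a quoted drift lemma for the clients, and a further estimate for the second moment of the aggregated update. The effect of the clients on the server is bounded by assumption, so the term $\nu^2$ remains as $T\to\infty$.

We keep the two sides together and estimate one quadratic form in the accumulated gradients. This has two results.
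\begin{itemize}
\item We prove \eqref{eq:source} for the same learning rates, without the inconsistency assumption and without $\nu^2$. The whole argument is in Appendix~\ref{app:upper}. It uses the descent inequality for smooth functions, the Cauchy--Schwarz and Young inequalities, and the orthogonality of minibatch errors. No drift lemma is quoted and no recursion over local iterations is solved.
\item We determine what the last $\mathcal O$ in \eqref{eq:source} must hide. Its $\kappa^2$ term carries a factor $1+\theta$, where $\theta\le N_s/N_c$ always, and $\theta=0$ under full participation. If \eqref{eq:source} is read with constants independent of the numbers of layers, it is false in general. Appendix~\ref{app:lower} gives the example, which is not needed for the upper bound.
\end{itemize}

\section{Related Works}

\begin{table}[ht]
\caption{Settings and proof structure of related analyses.}
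\label{tab:compare}
\centering
\begin{tabular}{p{2.6cm}p{5.6cm}p{7.4cm}}
\toprule
\textbf{Analysis} & \textbf{Setting} & \textbf{Treatment of the errors}\\
\midrule
Wang et al.\ \cite{abc} & FedAvg, partial participation, weaker noise and heterogeneity assumptions & Virtual trajectories; separate lemmas for sampling error, descent, drift and dissimilarity\\
Huang et al.\ \cite{minibatch} & Shared server, full participation, strongly convex losses & Separate server and client bounds; bounded gradients\\
Han et al.\ \cite{han} & Replicated or sequential server, partial participation & Separate server and client bounds\\
Liang et al.\ \cite{liang} & Sequential server (SFL-V2), full participation & Expansion at the start of a round; blockwise estimates and absorption\\
Yang and Liu \cite{scala} & Shared server, partial participation & Two descent estimates, two drift bounds, an aggregation estimate, and an inconsistency assumption\\
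This paper & Shared server, partial participation & One descent estimate and one self-bounding quantity\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Federated Learning}
The usual non-convex analysis of federated averaging (FedAvg) treats a round as a perturbed gradient step and bounds the client drift in a separate lemma \cite{scaffold,reddi,yfl}. Under partial participation it is common to give every client a virtual trajectory that does not depend on which clients are selected \cite{yfl,abc}. That independence fails when the server-side model is shared, so these theorems cannot simply be applied here. We describe participation by random aggregation weights, following Fraboni et al.\ \cite{fraboni} and Wang and Ji \cite{wangji}.

\subsection{Split Learning}
In sequential split learning the clients take turns. Its analysis \cite{lilyu} is close to that of random reshuffling. For the latter, Mishchenko, Khaled and Richt\'arik \cite{rr} compare each gradient with its value at the start of the epoch, bound the total deviation by known terms plus a fraction of itself, and absorb that fraction. We borrow this device. Unrolled drift estimates also occur in federated learning, for example in \cite[Lemma D.10]{morishita}.

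\subsection{Split Federated Learning}
Huang, Tian and Tang \cite{minibatch} analyze a shared server-side model for strongly convex losses with bounded gradients. AdaptSFL \cite{adapt} treats non-convex losses using layer-wise bounds on gradient moments. Han et al.\ \cite{han} allow partial participation in the two original SFL protocols, in which the server either keeps one model per client (SFL-V1) or serves the clients in sequence (SFL-V2).

The closest SFL argument that we know is the non-convex analysis of SFL-V2 by Liang et al.\ \cite[Section S4.2.3]{liang}. It also expands the gradients at the start of the round, weights the two blocks differently, and uses absorption. It concerns sequential server updates with full participation, and so does not give \eqref{eq:source}.

\subsection{Summary and Motivation}
Table~\ref{tab:compare} compares these proofs. Freezing the gradients and absorbing a remainder are known techniques. Our contribution is the choice of the quantity to be absorbed, which makes the separate estimates unnecessary and requires no independence between the trajectories and the selected clients.

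\section{Proposed Method: One Estimate for Both Sides}

\subsection{Motivations Behind the Proof}
Within a global iteration, each client-side model moves along that client's accumulated gradient. The server-side model moves along the weighted sum of the accumulated gradients, and at the end so does the global model. The server drift and the global step can therefore be measured by the same squared norm. Adding the client-side displacements gives a quadratic form $Q$ that dominates every error in the descent inequality.

Replacing all true gradients by their values at the start of the global iteration changes the accumulated gradients by a remainder that is small in the same form $Q$. It then suffices to evaluate $Q$ at the frozen gradients, which is a variance computation at a single point.

\subsection{Concatenated Activations Enabled SFL Framework}
\subsubsection{Preliminaries}
There are $K$ clients with losses $F_k$. The objective is $F=\sum_k a_kF_k$, where $a_k\ge0$ and $\sum_k a_k=1$, and $F^*=\inf F$ is finite. A model $w=[w_s;w_c]$ has $N=N_s+N_c$ layers, with $N_s,N_c\ge1$. Subscripts $s$ and $c$ denote the two blocks of any vector.

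Each global iteration draws weights $b_1,\dots,b_K\ge0$ from a fixed distribution, independently of the past. The participants are $\cC=\{k:b_k>0\}$, and $C=\E|\cC|$. We require only that, for some $\rho\in(0,1]$,
\begin{equation}\label{eq:weights}
\E b_k=a_k,\qquad S:=\sum_k b_k\le\frac1\rho .
\end{equation}
In particular $\E S=1$ and $\E S^2\le1/\rho$. This covers both descriptions of participation in \cite{scala}, with $\rho=C/K$.
\begin{itemize}
\item \emph{Independent participation}, the model used in the proof in \cite[Appendix A]{scala}. Each client joins independently with probability $\rho$, and then has $b_k=a_k/\rho$.
\item \emph{Normalized participation}, as in \cite[Algorithm 1]{scala}. A nonempty set $\cC$ is drawn, and $b_k=|\mathcal D_k|/\sum_{l\in\cC}|\mathcal D_l|$ for $k\in\cC$, where $\mathcal D_k$ is the local dataset. Then $S=1$. With $a_k=\E b_k$, the function $F$ is the mean over $\cC$ of the objective in \cite[Eq.~(1)]{scala}.
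\end{itemize}
A participant contributes $B_k=b_kB$ samples per step, so $B$ is the mean size of the concatenated minibatch. Rounding $B_k$ up does not affect the proofs.

\subsubsection{Algorithm Description}
The initial model $w^0$ is fixed. In global iteration $t$, let $x_k^i=[x_s^i;x_{c,k}^i]$ be the model seen by client $k\in\cC$ after $i$ local iterations, so that $x_k^0=w^t$. Let $g_k^i$ be its minibatch gradient at $x_k^i$. For $0\le i<I$ the updates are
\begin{equation}\label{eq:local}
x_s^{i+1}=x_s^i-\eta\sum_{k\in\cC}b_kg_{s,k}^i,\qquad
x_{c,k}^{i+1}=x_{c,k}^i-\eta g_{c,k}^i .
\end{equation}
The weighted sum is the server-side gradient on the concatenated minibatch, normalized by $B$. The global iteration ends with
\begin{equation}\label{eq:agg}
w_s^{t+1}=x_s^I,\qquad w_c^{t+1}=w_c^t+\sum_{k\in\cC}b_k(x_{c,k}^I-w_c^t).
\end{equation}

\section{Theoretical Analysis}

\subsection{Convergence Analysis}
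We use the first three assumptions of \cite{scala}. The fourth, which introduces $\nu$, is not needed.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_k$ is $\gamma$-Lipschitz.
\end{assumption}

\begin{assumption}[Layer-wise variance]\label{as:noise}
Given the current weights and all earlier randomness, the errors $\xi_k^i=g_k^i-\nabla F_k(x_k^i)$, $k\in\cC$, are independent and have mean zero. The part of $\xi_k^i$ in layer $n$ has conditional second moment at most $\sigma_n^2/B_k$.
\end{assumption}

\begin{assumption}[Layer-wise dissimilarity]\label{as:het}
For all $k$ and $w$, the part of $\nabla F_k(w)-\nabla F(w)$ in layer $n$ has norm at most $\kappa_n$.
\end{assumption}

Put $\sigma=\max_n\sigma_n$ and $\kappa=\max_n\kappa_n$. We measure the variance of client selection by
\begin{equation}\label{eq:omega}
\omega=\max\Big\{\E\Big\|\sum_k b_kv_k\Big\|^2:\ v_k\in\mathbb R^K,\ \|v_k\|\le1,\ \sum_k a_kv_k=0\Big\}.
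\end{equation}
Since $K$ vectors span at most $K$ dimensions, $\omega$ bounds this expectation in every dimension. Always $\omega\le\E S^2\le1/\rho$, and full participation gives $\omega=0$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:smooth}--\ref{as:het}, if $0<\eta\le\rho/(36\gamma I)$, then for every $T\ge1$,
\begin{equation}\label{eq:main}
\cG_T\le\frac{8\Delta}{3\eta IT}+\frac{4\gamma\eta N\sigma^2}{B}
+8\gamma\eta I\,\omega N\kappa^2
+4\gamma^2\eta^2I^2N_c\Big(\kappa^2+\frac{C\sigma^2}{BI}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}[Theorem 1 of \cite{scala}, without $\nu$]\label{cor:rate}
Suppose also that $\eta=\Theta(1/\sqrt{TI})$, and put $\theta=\rho\omega N_s/N_c\le N_s/N_c$. Apart from a lower-order term $\mathcal O(CN_c\sigma^2/(BT))$,
\[
\cG_T\le \mathcal O\Big(\frac{\Delta}{\sqrt{TI}}\Big)
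+\mathcal O\Big(\frac{N_s\sigma^2}{B\sqrt{TI}}\Big)
+\mathcal O\Big(\frac{N_c}{\rho\sqrt T}\Big(\frac{\sigma^2}{B\sqrt I}+(1+\theta)\sqrt I\kappa^2\Big)\Big).
\]
The constants depend only on $\gamma$ and on those in $\Theta$. In particular, \eqref{eq:source} holds for every split network.
\end{corollary}
\begin{proof}
In \eqref{eq:main}, use $N\le N_s+N_c/\rho$ in the second term and $\omega N\le(1+\theta)N_c/\rho$ in the third. For the $\kappa^2$ part of the fourth, use $\gamma\eta I\le1\le1/\rho$. Its $\sigma^2$ part is the lower-order term.
\end{proof}

The comparison can also be made before any term is omitted. Let $R$ be the right-hand side of the explicit inequality from which \eqref{eq:source} is deduced in \cite[Appendix A]{scala}. It is the sum of
\begin{equation}\label{eq:R}
\frac{4\Delta}{\eta IT}+\frac{4\gamma\eta\sigma^2}{B}\Big(N_s+\frac{N_c}{\rho}\Big)
+\frac{12\gamma\eta IN_c\kappa^2}{\rho}
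+\gamma^2\eta^2I^2N_c\Big(60\kappa^2+\frac{10K\sigma^2}{BI}\Big)
\end{equation}
and further nonnegative terms, including $4\nu^2$. Thus the term omitted in Corollary~\ref{cor:rate} is no larger than one omitted in \cite{scala}. If $\theta\le1/2$, each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:R}, numerical constants included.

The condition $\theta\le1/2$ is mild. Under independent participation, the expectation in \eqref{eq:omega} equals $\sum_k\operatorname{Var}(b_k)\|v_k\|^2$, so
\begin{equation}\label{eq:indep}
\omega\le\frac{1-\rho}{\rho}\sum_k a_k^2 .
\end{equation}
Equal weights then give $\theta\le N_s/(KN_c)$. For $100$ equally weighted clients, the condition holds at every split point with $N_s\le50$.

Two consequences follow. First, $\cG_T\to0$, whereas \eqref{eq:source} guarantees this only when $\nu=0$. Second, under full participation, heterogeneity costs only $\mathcal O(IN_c\kappa^2/T)$. This supports the conclusion of \cite{scala} that moving layers to the server reduces the effect of heterogeneous data.

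\subsection{Analysis on the Server-Side Sampling Error}
The factor $\theta$ comes from the part $8\gamma\eta I\omega N_s\kappa^2$ of \eqref{eq:main}. This error is absent from \cite[Lemma 1]{scala}, where the server's gradient errors are treated as uncorrelated minibatch noise. However, the selected clients are themselves a random sample, and the same sample is used in all $I$ local iterations. The next theorem shows that no proof can avoid the resulting term.

\begin{theorem}\label{thm:lower}
Fix a distribution of weights satisfying \eqref{eq:weights}, integers $N_s,N_c,I\ge1$, and $\gamma,\kappa>0$. There is a problem satisfying Assumptions \ref{as:smooth}--\ref{as:het} with $\Delta=\sigma=0$, whose gradients do not depend on $w_c$, such that
\[
\cG_T\ge\tfrac16\,\gamma\eta I\,\omega N_s\kappa^2
\qquad\text{whenever}\quad \frac1T\le\gamma\eta I\le\frac{\rho}{36}.
\]
\end{theorem}
\begin{proof}
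The construction is given in Appendix~\ref{app:lower}.
\end{proof}

This problem satisfies the fourth assumption of \cite{scala} with $\nu=0$. Take two equally weighted clients, independent participation with $\rho=1/2$, and $N_c=1$. Then $\omega=1/2$, since opposite unit vectors attain \eqref{eq:indep}. For large $T$ the lower bound has order $N_s\kappa^2\sqrt{I/T}$, while \eqref{eq:source} reads $\mathcal O(\kappa^2\sqrt{I/T})$. The constant in \eqref{eq:source} must therefore grow with $N_s$.

Theorem~\ref{thm:lower} also shows that nothing is lost when $\theta>1/2$. The right-hand side of \eqref{eq:main} is always at most $R+8\gamma\eta I\omega N_s\kappa^2$. Suppose that, for given parameters with $\gamma\eta IT\ge1$, the bound $\cG_T\le R$ holds for all problems and initial points. Then $\gamma\eta I\omega N_s\kappa^2\le6R$ by Theorem~\ref{thm:lower}, so \eqref{eq:main} gives $\cG_T\le49R$. In this range, Theorem~\ref{thm:upper} recovers the explicit bound of \cite{scala}, up to an absolute constant, wherever that bound is true.

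\section{Conclusion}
The convergence theorem for SFL with concatenated activations follows from one descent inequality and one self-bounding estimate. Smoothness already controls the coupling between the server and the clients, so the inconsistency assumption and its error floor can be removed. Under partial participation, the server-side layers contribute a sampling error whose worst-case order we have determined.

\noindent\textbf{Limitations:} Like Theorem 1 of \cite{scala}, our analysis concerns fixed local losses. It does not cover the logit adjustments in SCALA, which are the subject of a separate theorem in \cite{scala}. It also assumes that client selection is independent across global iterations.

\appendices
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $h=\gamma\eta I$, so that $h$ and $hS$ are both at most $h/\rho\le1/36$. All iterates and gradients have finite second moments, by induction, because the weights are bounded, the gradients are Lipschitz and the noise has bounded variance. Fix a global iteration, condition on everything before it, and write $w=w^t$ and $G=\|\nabla F(w)\|^2$.

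For a random family of vectors $z=(z_k)_{k\in\cC}$, define
\[
\bar z=\sum_k b_kz_k,\qquad
Q(z)=\E\Big[h\|\bar z\|^2+h^2\sum_k b_k\|z_{c,k}\|^2\Big].
\]
For $0\le j\le I$, let $z_k^j=\frac1I\sum_{i<j}g_k^i$. Summing the updates \eqref{eq:local} and using \eqref{eq:agg} gives
\begin{equation}\label{eq:unroll}
x_k^j-w=-\eta I\,[\bar z_s^j;z_{c,k}^j],\qquad w^{t+1}-w=-\eta I\,\bar z^I .
\end{equation}
The quantity to be estimated is $M=\max_{0\le j\le I}Q(z^j)$. Split $z^j=u^j+e^j$ into a frozen part and a remainder:
\[
u_k^j=\frac1I\sum_{i<j}\big(\nabla F_k(w)+\xi_k^i\big),\qquad
e_k^j=\frac1I\sum_{i<j}\big(\nabla F_k(x_k^i)-\nabla F_k(w)\big).
\]
By Cauchy--Schwarz, smoothness, \eqref{eq:unroll} and $hS\le1$,
\begin{equation}\label{eq:key}
\E\sum_k b_k\|e_k^j\|^2
\le\frac1I\sum_{i<j}\E\Big[h^2S\|\bar z_s^i\|^2+h^2\sum_k b_k\|z_{c,k}^i\|^2\Big]\le M .
\end{equation}

\textbf{Step 1 (Descent).}
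We have $\E\bar u^I=\nabla F(w)$. Cauchy--Schwarz and \eqref{eq:key} give $\|\E\bar e^I\|^2\le\E S\cdot\E\sum_k b_k\|e_k^I\|^2\le M$. Also $h\E\|\bar z^I\|^2\le M$ by definition. Since $F$ is $\gamma$-smooth,
\begin{equation}\label{eq:descent}
\frac{\E F(w^{t+1})-F(w)}{\eta I}
\le-G-\langle\nabla F(w),\E\bar e^I\rangle+\frac h2\E\|\bar z^I\|^2
\le-\frac G2+M .
\end{equation}

\textbf{Step 2 (Absorption).}
Since $\|\bar e^j\|^2\le S\sum_k b_k\|e_k^j\|^2$, inequality \eqref{eq:key} gives $Q(e^j)\le(h/\rho+h^2)M\le M/30$. By Young's inequality,
\[
Q(z^j)\le\tfrac65Q(u^j)+6Q(e^j)\le\tfrac65Q(u^j)+\tfrac15M .
\]
Taking the maximum over $j$ and rearranging yields
\begin{equation}\label{eq:absorb}
M\le\tfrac32\max_jQ(u^j).
\end{equation}

\textbf{Step 3 (Variance at the starting point).}
The vectors $d_k=\nabla F_k(w)-\nabla F(w)$ satisfy $\sum_k a_kd_k=0$, $\|d_k\|^2\le N\kappa^2$ and $\|d_{c,k}\|^2\le N_c\kappa^2$. Given the weights, the errors $\xi_k^i$ are centered and pairwise uncorrelated. Using $j\le I$, $B_k=b_kB$, \eqref{eq:weights} and \eqref{eq:omega}, we get
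\begin{align*}
\E\|\bar u^j\|^2
&\le\E\|S\nabla F(w)+\bar d\|^2+\E\sum_{k\in\cC}\frac{b_k^2N\sigma^2}{IB_k}
\le\frac{2G}{\rho}+2\omega N\kappa^2+\frac{N\sigma^2}{BI},\\
\E\sum_k b_k\|u_{c,k}^j\|^2
&\le\sum_k a_k\|\nabla_{w_c}F(w)+d_{c,k}\|^2+\E\sum_{k\in\cC}\frac{b_kN_c\sigma^2}{IB_k}
\le G+N_c\kappa^2+\frac{CN_c\sigma^2}{BI}.
\end{align*}
As $2h/\rho+h^2\le1/12$, it follows that $Q(u^j)\le G/12+\Gamma$, where
\[
\Gamma=hN\Big(2\omega\kappa^2+\frac{\sigma^2}{BI}\Big)+h^2N_c\Big(\kappa^2+\frac{C\sigma^2}{BI}\Big).
\]

By \eqref{eq:absorb}, the right-hand side of \eqref{eq:descent} is at most $-\frac38G+\frac32\Gamma$. Take total expectations, sum over $0\le t<T$, and use $F(w^T)\ge F^*$. This gives $\cG_T\le8\Delta/(3\eta IT)+4\Gamma$, which is \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Choose $v_1,\dots,v_K$ attaining the maximum in \eqref{eq:omega}, and give each server-side layer dimension $K$. Let $p_k=\kappa[v_k;\dots;v_k]$, with $N_s$ copies, and set
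\[
F_k(w)=\frac\gamma2\|w_s\|^2-\langle p_k,w_s\rangle .
\]
Up to an additive constant, this is a squared loss with target $p_k/\gamma$. Use exact gradients and start at $w^0=0$. Then $F(w)=\frac\gamma2\|w_s\|^2$, and Assumptions \ref{as:smooth}--\ref{as:het} hold with $\Delta=\sigma=0$. The vector $\bar p=\sum_k b_kp_k$ has mean zero and second moment $V=\omega N_s\kappa^2$.

Put $h=\gamma\eta I$ and $y^t=\gamma w_s^t$, so that $\|y^t\|=\|\nabla F(w^t)\|$. With $r=1-\gamma\eta S$, the server update in \eqref{eq:local} gives
\[
y^{t+1}=\lambda y^t+h\mu\bar p,\qquad \lambda=r^I,\quad \mu=\frac1I\sum_{i<I}r^i ,
\]
where $(\lambda,\mu,\bar p)$ is independent of $y^t$. By Bernoulli's inequality, $\lambda$ and $\mu$ lie in $[1-hS,1]$, and $hS\le1/36$. Hence $\E\lambda^2\ge1-2h$, $\mu^2\ge17/18$ and $0\le1-\lambda\mu\le2hS$. Since $\E\bar p=0$, Cauchy--Schwarz gives
\[
\|\E[\lambda\mu\bar p]\|^2=\|\E[(1-\lambda\mu)\bar p]\|^2\le\frac{4h^2V}{\rho}\le\frac{hV}{9}.
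\]
Let $m_t=\E\|y^t\|^2$. In the expansion of $m_{t+1}$, the cross term satisfies $2h\,\E\langle y^t,\E[\lambda\mu\bar p]\rangle\ge-hm_t-h^2V/9$. Therefore
\[
m_{t+1}\ge(1-3h)m_t+\tfrac56h^2V .
\]
As $m_0=0$, we obtain $m_t\ge\frac5{18}hV\big(1-(1-3h)^t\big)$. Averaging over $0\le t<T$ and using $hT\ge1$,
\[
\cG_T\ge\frac5{18}hV\Big(1-\frac1{3hT}\Big)\ge\frac{hV}{6},
\]
as claimed. \qed

\end{document}
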